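# Local Encoders for Memoryless Sources Over Unknown Alphabets

Claude

*Autonomous unpublished manuscript*

***Abstract*—The Good–Turing rule weighs a symbol seen $\mu$ times by consulting two numbers: how many symbols were seen $\mu$ times, and how many $\mu+1$ times. We ask what this narrow view costs. Call a sequential pattern encoder $w$-*local* if it weighs such a symbol by an arbitrary function of the time, of $\mu$, and of the numbers of symbols seen $\mu-w,\ldots,\mu+w$ times. For length-$n$ patterns of i.i.d. strings, we show that the least average redundancy of such encoders is of order $n^{2/3}/w+n^{1/3}$ for every $w$. The least worst case redundancy has the same order when $w\le n^{1/6}/\sqrt{\log n}$.**

**In particular, the linear-time encoder of Orlitsky, Santhanam, and Zhang is optimal up to a constant among all encoders with a bounded window, and a window of order $n^{1/3}$ is necessary and sufficient for the optimal order of average redundancy.**

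***Index Terms*—Good–Turing estimation, large and unknown alphabets, patterns, sequential compression, smoothing.**

## I. Introduction

Good and Turing [1] observed that the probability of a rare symbol is best judged by looking at other, similarly rare, symbols. If $\varphi_\mu$ symbols have appeared $\mu$ times each, their rule gives each of them a weight $(\mu+1)\varphi_{\mu+1}/\varphi_\mu$. The rule needs no knowledge of the alphabet, and its variants have long been used in language modeling.

The same idea arises in compression. Independent and identically distributed (i.i.d.) strings over infinite alphabets cannot be compressed universally [2], but Orlitsky, Santhanam, and Zhang [3] showed that their *patterns* can. They gave two sequential encoders. One has redundancy $O(\sqrt n)$ and sums over the extensions of the whole pattern. The other, $q_{2/3}$, is a regularized Good–Turing rule that runs in linear time and has redundancy $O(n^{2/3})$.

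The exponent for unrestricted encoders has since been found to be $1/3$. Acharya, Das, and Orlitsky [4] proved that the average redundancy is $\Omega(n^{1/3})$. Upper bounds of order $n^{1/3}\log^{4/3}n$ were obtained for the average case in [5] and for the worst case by Tang [6].

A parallel literature concerns the estimator itself [7]. Practitioners smooth the numbers $\varphi_\mu$ before using them [1], [8]. Acharya *et al.* [9] studied estimation of the total probability of the symbols of each multiplicity. They showed that simple combinations of the Good–Turing and empirical rules have divergence about $n^{-1/3}$, and reduced it to about $n^{-1/2}$ using linear combinations of several $\varphi_\mu$. Against an estimator that knows the source up to relabeling, the thresholded Good–Turing rule has regret at most about $n^{-1/3}$ [10]. Han, Niles-Weed, Shen, and Wu [11] showed that its regret is $\Omega(1/\sqrt{n\log n})$, while nonparametric maximum likelihood achieves about $n^{-2/3}$.

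These negative results concern particular formulas. They leave open whether a cleverer function of $\varphi_\mu$ and $\varphi_{\mu+1}$ could be optimal, or whether an encoder must look further. We therefore fix only how far the encoder may look, and determine the least redundancy that any formula can achieve.

A heuristic suggests the answer. Suppose that $n/M$ symbols have multiplicities spread between $M$ and $2M$, so that $\varphi_\mu\approx n/M^2$. The Good–Turing rule corrects the empirical frequency by the relative slope of $\varphi$ at $\mu$. Ignoring this slope costs about one bit per distinct symbol, or $n/M$ in all. Estimating it from $w$ neighbors has variance $M^2/(nw^3)$, and costs $M^2/w^3$ over $n$ steps. The two costs meet at $M=wn^{1/3}$, where both equal $n^{2/3}/w$.

## II. Results

In Section III we define $w$-local encoders and their least average and worst case redundancies, $\overline R_w(n)\le\hat R_w(n)$. Section IV collects facts about Poisson sampling.

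In Section V we show that, uniformly over $w\ge1$,

$$\overline R_w(n)=\Theta\left(\frac{n^{2/3}}w+n^{1/3}\right).$$

Hence the exponent of $q_{2/3}$ cannot be improved with any bounded window. At the other end, $w=n^{1/3}$ gives an explicit encoder whose average redundancy is free of the logarithmic factor in [5].

The lower bound holds for each individual prediction. For $w=1$ it raises the regret bound of [11] from about $n^{-1/2}$ to $n^{-1/3}$, the exponent achieved in [10], and extends it to every $1$-local rule.

In Section VI we turn to the worst case, the measure used in [3], and show that

$$\hat R_w(n)=O\left(\frac{n^{2/3}}w+\sqrt{n\log n}\right).$$

Therefore $\hat R_w(n)=\Theta(n^{2/3}/w)$ for all $w\le n^{1/6}/\sqrt{\log n}$. We do not determine the order of $\hat R_w(n)$ for larger windows.

## III. Local Encoders

The *pattern* of a string replaces each symbol by the rank of its first appearance. For example, the pattern of "banana" is $123232$. The *multiplicity* of a symbol is its number of appearances. The *prevalence* $\varphi_\mu$ is the number of symbols of multiplicity $\mu\ge1$, and the *profile* is $\varphi=(\varphi_1,\varphi_2,\ldots)$. We set $\varphi_\mu=0$ for $\mu\le0$. By [3, Lemma 3], the number of length-$n$ patterns with profile $\varphi$ is

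$$N(\varphi)=\frac{n!}{\prod_\mu(\mu!)^{\varphi_\mu}\varphi_\mu!},\tag{1}$$

and an i.i.d. source $p$ gives all of them the same probability.

A *sequential encoder* $q$ assigns probabilities $q(\psi_{t+1}\mid\psi_1^t)$ to the symbols already seen and to the appearance of a new one. For an integer $w\ge1$, it is *$w$-local* if there are nonnegative weights

$$W_\mu=W(t,\mu,\varphi_{\mu-w},\ldots,\varphi_{\mu+w})$$

such that each symbol of multiplicity $\mu$ receives probability $W_\mu/S$ and a new symbol receives $W_0/S$. Here $\varphi$ is the profile of $\psi_1^t$ and

$$S=W_0+\sum_{\mu\ge1}\varphi_\mu W_\mu .$$

The function $W$ is arbitrary and may depend on the block length. For example, $q_{2/3}$ is $1$-local, since for a threshold $c$ depending on $t$ its weights are

$$W_0=\max(\varphi_1+1,c),\qquad W_\mu=(\mu+1)\frac{\max(\varphi_{\mu+1}+1,c)}{\max(\varphi_\mu,c)}.$$

With $q$ ranging over $w$-local encoders and $p$ over all i.i.d. sources, let

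$$\overline R_w(n)\stackrel{\rm def}=\inf_q\sup_pE\log\frac{p(\psi_1^n)}{q(\psi_1^n)},\qquad
\hat R_w(n)\stackrel{\rm def}=\inf_q\sup_p\max_{\psi_1^n}\log\frac{p(\psi_1^n)}{q(\psi_1^n)}.$$

The length-$n$ pattern distribution of any source is a limit of those of finitely supported sources, so we assume finite support. For a given source, put

$$\ell_t(q)=E\log\frac1{q(\psi_{t+1}\mid\psi_1^t)},\qquad D_t(q)=\ell_t(q)-\ell_t(p)\ge0 .$$

The average redundancy of $q$ for that source is $\sum_{t<n}D_t(q)$.

Logarithms are natural, and $n$ is assumed sufficiently large. The letters $C$ and $\gamma$ denote positive absolute constants that may change from line to line.

## IV. Preliminaries

### A. Poisson Sampling

Let $\pi_\lambda(\mu)=e^{-\lambda}\lambda^\mu/\mu!$, extended to real $\mu$ by the gamma function. If the sample size is Poisson with mean $s$, the multiplicities $X_i$ of the source symbols are independent, with laws $P_i=\pi_{\lambda_i}$ where $\lambda_i=sp_i$. The expected prevalences are $F(\mu)=\sum_iP_i(\mu)$. We often use the identity

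$$\lambda_iP_i(\mu)=(\mu+1)P_i(\mu+1).\tag{2}$$

*Lemma 1:* Let $z=z(\lambda,\mu)=\sqrt\mu\,|\log(\lambda/\mu)|$. There is a constant $\mu_1$ such that for all $\lambda>0$ and integers $\mu\ge\mu_1$:

(a) the $j$th derivative satisfies $|\pi_\lambda^{(j)}(\mu+x)|\le C\mu^{-j/2}e^{2z}\pi_\lambda(\mu)$ for $|x|\le\sqrt\mu$ and $0\le j\le5$;

(b) $\pi_\lambda(\mu)(\sqrt\mu+|\lambda-\mu|)\le C$;

(c) $\sum_{\mu\ge\mu_1}\mu\,\pi_\lambda(\mu)e^{20z(\lambda,\mu)}\le C\lambda$.

*Proof:* On $|x|\le\sqrt\mu$, the first derivative of $\log\pi_\lambda(\mu+x)$ has magnitude at most $(z+C)/\sqrt\mu$. For $2\le j\le5$, the $j$th is $O(\mu^{1-j})=O(\mu^{-j/2})$. Exponentiating gives (a).

Let $\sigma=\log(\lambda/\mu)$. Stirling's bound and $e^\sigma-1-\sigma\ge\min(\sigma^2,|\sigma|)/3$ show that, for $\sqrt\mu\ge66$,

$$\pi_\lambda(\mu)\le\mu^{-1/2}e^{-z\min(z,\sqrt\mu)/3}\le C\mu^{-1/2}e^{-22z}.$$

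Since $|\lambda-\mu|\le\sqrt\mu\,ze^z$, this gives (b). Since $\mu\le\lambda e^z$, the $\mu$th term in (c) is at most $C\lambda\mu^{-1/2}e^{-z}$. These terms sum to $O(\lambda)$ because $z\ge\min(|\sqrt\lambda-\sqrt\mu|,\sqrt\mu)$. □

### B. An Ideal Good–Turing Rule

The conditional probabilities of patterns are hard to compute. We compare them with Robbins's weights [12],

$$\rho_0=F(1),\qquad\rho_\mu=(\mu+1)\frac{F(\mu+1)}{F(\mu)}.$$

Define

$$\ell(s,q)=\sum_t\pi_s(t)\ell_t(q),\qquad\ell^*(s)=\sum_ip_iE\log\frac s{\rho_{X_i}}.$$

Let $J(s)$ be the divergence of the law of the profile from the law of independent Poisson prevalences with means $F(\mu)$, $\mu\ge1$.

*Lemma 2:* For all $T>0$,

$$\int_0^T\big(\ell^*(s)-\ell(s,p)\big)\,ds=J(T).$$

*Proof:* Let $\psi$ be the pattern of a sample whose size is Poisson with mean $T$. That size exceeds $t$ with probability $\int_0^T\pi_s(t)\,ds$, so $E\log p(\psi)=-\int_0^T\ell(s,p)\,ds$.

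Put $m_\mu=\mu!F(\mu)/s^\mu$. By (1),

$$J(T)=E\log p(\psi)-V(T),\qquad V(s)=s+\sum_{\mu\ge1}F(\mu)(\log m_\mu-1).$$

We have $V(0+)=0$, $\sum_\mu\mu F(\mu)=s$, and $s\,\partial_sF(\mu)=\mu F(\mu)-(\mu+1)F(\mu+1)$. Differentiating and summing by parts,

$$V'(s)=\sum_{\mu\ge1}\partial_sF(\mu)\log m_\mu=\sum_{\mu\ge0}\frac{(\mu+1)F(\mu+1)}s\log\frac{\rho_\mu}s=-\ell^*(s).\qquad\square$$

The next proof compares randomly ordered independent variables with i.i.d. ones. Han and Niles-Weed [13] studied such comparisons in depth. An elementary chain-rule estimate suffices here.

*Lemma 3:* For $T\ge2$, $J(T)\le CT^{1/3}$.

*Proof:* Independent Poisson prevalences arise if each symbol is replaced by a Poisson number of independent copies, with mean $1$. Hence, for any grouping of the symbols, $J$ is at most the sum of the corresponding divergences of the groups.

A single symbol, seen with probability $a\le\min(1,\lambda_i)$, contributes $(1-a)\log(1-a)+a\le a^2$. Taken singly, the symbols with $\lambda_i\le1/T$ or $\lambda_i\ge T^{2/3}$ therefore contribute at most $1+T^{1/3}$.

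Group the others by $j=\lfloor\sqrt{\lambda_i}\rfloor$. Since $\sum_x|\partial_\lambda\pi_\lambda(x)|\le\lambda^{-1/2}$, within each group $\sum_x\max_iP_i(x)\le3$. Consider a group of $K$ symbols with average law $\bar P$. Revealing the zero multiplicities too, its contribution is at most $-\log\pi_K(K)$ plus the divergence of its randomly ordered multiplicities from $\bar P^K$.

Apply the chain rule to the latter. By convexity, we may also reveal which symbols have been used. When $k$ remain, the next multiplicity has as its law the average of a random $k$-subset of the $P_i$. The expected $\chi^2$-divergence of that average from $\bar P$ is at most

$$\frac1k\sum_x\frac{K^{-1}\sum_iP_i(x)^2}{\bar P(x)}\le\frac3k .$$

The group thus contributes at most $C(1+\log K)$.

Group $0$ has at most $T^2$ symbols and contributes $O(\log T)$. The other sizes satisfy $\sum j^2K_j\le T$. By Hölder's inequality, these groups contribute at most

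$$C\sum_{j\ge1}K_j^{1/4}\le CT^{1/4}\Big(\sum_{1\le j\le T^{1/3}}j^{-2/3}\Big)^{3/4}\le CT^{1/3}.\qquad\square$$

## V. Average-Case Redundancy

### A. Upper Bound

The encoder uses the Good–Turing rule at small multiplicities, a local polynomial estimate of the slope at intermediate ones, and no correction at large ones.

For each integer $H\ge2$, choose coefficients $a_j,b_j$, $|j|\le H$, such that every polynomial $Q$ of degree at most $4$ satisfies

$$\sum_ja_jQ(j)=HQ(0),\qquad\sum_jb_jQ(j)=H^2\big(Q(1)-Q(0)\big).\tag{3}$$

They can be bounded by an absolute constant $C_0$. Indeed, take them to be quartic polynomials in $j/H$. The Gram matrices $\big(H^{-1}\sum_j(j/H)^{k+l}\big)_{0\le k,l\le4}$ are nonsingular and have a nonsingular limit, and the resulting linear systems have bounded right-hand sides.

For a nonnegative vector $y=(y_j)_{|j|\le H}$, let

$$G(y)=\frac{\sum b_jy_j}{\max\left(\sum a_jy_j,\ \frac18\sum y_j\right)},\qquad G(0)=0 .$$

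Then $|G|\le8C_0$. Writing $\|y\|=|\sum a_jy_j|+|\sum b_jy_j|+|\sum y_j|$, we also have, for $y'\neq0$,

$$|G(y)-G(y')|\le\frac{C\|y-y'\|}{\sum y'_j}.\tag{4}$$

Assume that $w\ge w_0\stackrel{\rm def}=\max(2,16C_0)$, and put

$$v=\min(w,\lfloor n^{1/3}\rfloor),\quad M=vn^{1/3},\quad\mu_0=n^{1/7},\quad H_\mu=\min\big(v,\lfloor\mu^{5/8}n^{-1/12}\rfloor\big).$$

The encoder $q^n$ has $W_0=\varphi_1+1$ and

$$W_\mu=(\mu+1)\cdot\begin{cases}(\varphi_{\mu+1}+1)/\varphi_\mu,&1\le\mu\le\mu_0\\ 1+G(y)/H_\mu,&\mu_0<\mu\le M\\ 1,&\mu>M.\end{cases}$$

Here $y_j=\varphi_{\mu+j}-1_{\{j=0\}}$ for $|j|\le H_\mu$, so the symbol being weighed is left out. The encoder is $w$-local. In the middle range $H_\mu\ge w_0$, hence $|G|/H_\mu\le1/2$.

*Theorem 4:* For all $w\ge1$, $\ \overline R_w(n)\le C(n^{2/3}/w+n^{1/3})$.

*Proof:* For $w<w_0$, use $q_{2/3}$, whose redundancy is $O(n^{2/3})$ by [3, Theorem 18]. Otherwise, Lemma 5 below shows that for $n/4\le s\le2n$,

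$$s\big(\ell(s,q^n)-\ell^*(s)\big)\le Cn^{2/3}/v.\tag{5}$$

For $n/2\le t<n$ we have $\int_{n/4}^{2n}\pi_s(t)\,ds\ge1/2$. Since $D_t\ge0$ and $J\ge0$, Lemmas 2 and 3 give

$$\sum_{n/2\le t<n}D_t(q^n)\le2\int_{n/4}^{2n}\big(\ell(s,q^n)-\ell(s,p)\big)\,ds\le\frac{Cn^{2/3}}v+2J(2n)\le C\left(\frac{n^{2/3}}w+n^{1/3}\right).$$

Use the weights of $q^{2^k}$ at times $2^{k-1}\le t<2^k$, and unit weights during a bounded initial period. Summing over $k$ proves the theorem. The resulting encoder does not need to know $n$. □

*Lemma 5:* Inequality (5) holds.

*Proof:* Since $s\log(S/s)\le S-s$, the left side of (5) is at most $\sum_{\mu\ge0}T_\mu$, where

$$T_\mu=\sum_iE\,1_{\{X_i=\mu\}}\left(\lambda_i\log\frac{\rho_\mu}{W_\mu}+W_\mu-\lambda_i\right),\qquad\mu\ge1,$$

$$T_0=\sum_iE\,1_{\{X_i=0\}}\lambda_i\log\frac{\rho_0}{W_0}+EW_0-F(1).$$

A superscript $(i)$ will mean that symbol $i$ is omitted.

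*Small multiplicities.* By convexity, for $\nu\ge1$,

$$\sum_iP_i(\nu)E\log(\varphi_\nu^{(i)}+1)=E\,\varphi_\nu\log\varphi_\nu\ge F(\nu)\log F(\nu).$$

With (2), this gives $T_0\le1$. Moreover $E\log(\varphi^{(i)}_\mu+1)\le\log(F(\mu)+1)$ and $E\varphi_\mu W_\mu\le(\mu+1)(F(\mu+1)+1)$. Hence, for $1\le\mu\le\mu_0$,

$$T_\mu\le\mu+1+\sum_i\lambda_iP_i(\mu)\log\left(1+\frac1{F(\mu)}\right).$$

Symbols with $\lambda_i\le4\mu_0$ contribute at most $4\mu_0$ to the last sum. Any other symbol contributes at most $\lambda_i\sqrt{P_i(\mu)}\le\lambda_ie^{-\mu_0/2}$. Therefore $\sum_{\mu\le\mu_0}T_\mu\le C\mu_0^2\le Cn^{1/3}$.

*Large multiplicities.* For any $\mu>\mu_0$, let

$$r=\frac{F(\mu+1)}{F(\mu)}-1,\qquad Z=\sum_i\frac{P_i(\mu)}{F(\mu)}e^{2z(\lambda_i,\mu)}\ge1,$$

$$B_i(x)=\lambda_i\log\frac{1+r}{1+x}+(\mu+1)(1+x)-\lambda_i .$$

By (2) and $\log a\le a-1$, for $|x|\le1/2$,

$$\sum_iP_i(\mu)B_i(x)\le2(\mu+1)F(\mu)(x-r)^2.\tag{6}$$

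Lemma 1(a) gives $|r|\le CZ/\sqrt\mu$. Lemma 1(c) and Jensen's inequality give

$$\sum_{\mu>\mu_0}\mu F(\mu)Z^{10}\le Cn.\tag{7}$$

Taking $x=0$ in (6), we obtain $\sum_{\mu>M}T_\mu\le C\sum_{\mu>M}F(\mu)Z^2\le Cn/M=Cn^{2/3}/v$.

*Intermediate multiplicities.* Let $\mu_0<\mu\le M$, $H=H_\mu$, and $h=H/\sqrt\mu$. Then $h^8\le\mu/n^{2/3}\le1$. Note that

$$\sum_{\mu_0<\mu\le2M}\frac\mu{H_\mu^3}\le\frac{CM^2}{v^3}+Cn^{1/4}\sum_{\mu\le2n^{2/3}}\mu^{-7/8}\le\frac{Cn^{2/3}}v.\tag{8}$$

Let $Y=(\varphi_{\mu+j})_{|j|\le H}$. By independence,

$$T_\mu=\sum_iP_i(\mu)\,EB_i\big(G(Y^{(i)})/H\big).$$

We first replace $Y^{(i)}$ by $Y$. The two differ only for the symbols counted in $Y$, so (4) gives $\sum_i|G(Y^{(i)})-G(Y)|\le C$. For $|x|\le8C_0/H$, Lemma 1(b) gives

$$P_i(\mu)|B_i'(x)|\le CP_i(\mu)\big(|\lambda_i-\mu-1|+\mu/H\big)\le C\sqrt\mu/H .$$

The replacement thus costs at most $C\sqrt\mu/H^2\le C\mu/H^3$. By (6),

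$$T_\mu\le\frac{C\mu}{H^3}+\frac{C\mu F(\mu)}{H^2}\Big[E\big(G(Y)-G(EY)\big)^2+\big(G(EY)-Hr\big)^2\Big].\tag{9}$$

Let $\bar N_\mu=\sum_{|j|\le H}F(\mu+j)$. Independence gives $E\|Y-EY\|^2\le C\bar N_\mu$, so by (4) the first term in the bracket is at most $C/\bar N_\mu$. Cover $(\mu_0,M]$ by consecutive intervals, the one starting at $\nu$ having length $H_\nu$. Each interval lies in the window of each of its points, so $F(\mu)/\bar N_\mu$ sums to at most $1$ over it. The interval therefore contributes at most $C\nu/H_\nu^2$, and the total is at most a constant times (8).

For the second term, expand $F(\mu+x)$ to degree $4$ using Lemma 1(a). By (3), the vector $\bar y=EY/(HF(\mu))$ satisfies

$$\sum a_j\bar y_j=1+O(h^5Z),\qquad\sum b_j\bar y_j=Hr+O(h^5Z),\qquad\sum\bar y_j\le3+O(hZ).$$

If $hZ$ is below a small constant, the maximum in $G(\bar y)=G(EY)$ is attained by its first argument, and $G(EY)=Hr+O(h^5Z)$. Otherwise $|G(EY)-Hr|\le C+ChZ\le C(hZ)^5$. In both cases the contribution to (9) is at most

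$$CF(\mu)h^8Z^{10}\le Cn^{-2/3}\mu F(\mu)Z^{10}.$$

By (7), these contributions sum to $O(n^{1/3})$. Since $n^{1/3}\le n^{2/3}/v$, the lemma follows. □

### B. Lower Bound

We use sources made of clusters of equiprobable symbols. A window may reveal how far a symbol's multiplicity is from the center of its cluster, but it does not reveal on which side.

*Theorem 6:* There are constants $A,\gamma>0$ with the following property. For $1\le w\le n^{1/3}/A$, there is a random source on at most $n^{2/3}$ symbols such that every $w$-local encoder $q$ and every $n/2\le t\le n$ satisfy

$$E\,D_t(q)\ge\frac\gamma{wn^{1/3}}.$$

*Proof:* We will choose a small $\epsilon\le1/16$ and then a large $A$. Until the last line, $C$ and $\gamma$ depend on neither. Let

$$M=Awn^{1/3},\qquad d=\lceil\epsilon\sqrt M\,\rceil,\qquad L=\left\lfloor\frac n{8Md}\right\rfloor\ge1 .$$

The source has $d$ clusters of $L$ *light* symbols each, so $n/(16M)\le Ld\le n/(8M)$. All symbols of a cluster have the same probability, drawn uniformly from $[M/n,2M/n]$, independently for each cluster. An *anchor* symbol, indexed $0$, has probability $1/2$. A *filler* symbol has the remaining probability, which lies in $[1/4,7/16]$.

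Let $X_i$ now denote the multiplicities after exactly $t$ samples. Let $\mathcal E$ be the event that every light symbol appears between $1$ and $4M$ times, and that the frequencies of the anchor and the filler are within $1/100$ of their probabilities. By Chernoff's bound, $\mathcal E$ fails with probability at most $ne^{-\gamma M}$.

Let $\tilde p$ be the law of the next pattern symbol given the source and the actual string. Put $\mathcal L(q)=E\,D(\tilde p\,\|\,q(\cdot\mid\psi_1^t))$, where $D(\cdot\|\cdot)$ is divergence and the expectation includes the source. Then $E\ell_t(q)-\mathcal L(q)$ does not depend on $q$. Hence, for any encoder $q'$, even one that knows the source,

$$E\,D_t(q)\ge\mathcal L(q)-\mathcal L(q').\tag{10}$$

*An informed encoder.* Let $q'$ give each seen symbol the weight $\hat p_i$, the source probability closest to $X_i/t$, and give a new symbol the weight $n^{-2}$. Using $\log S\le S-1$, the divergence is at most the sum of $(\text{probability}-\text{weight})^2/\text{weight}$ over the possible next symbols. This is polynomially bounded in $n$, so the complement of $\mathcal E$ is negligible. On $\mathcal E$, the anchor and the filler receive their exact probabilities, and the new symbol contributes $n^{-2}$.

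For a light symbol, let $\Delta_i=|X_i/t-p_i|$. Then $|\hat p_i-p_i|\le2\Delta_i$. On $\mathcal E$ the difference is zero unless the probability of another cluster lies within $2\Delta_i$ of $p_i$. The other clusters' probabilities are independent of $(p_i,X_i)$, so given this pair, that has probability at most $4\Delta_idn/M$. Since $E\Delta_i^3\le CM^{3/2}/n^3$,

$$E\,1_{\mathcal E}(\hat p_i-p_i)^2\le C\epsilon M/n^2 .$$

There are at most $n/M$ light symbols, each of weight at least $M/n$. Therefore

$$\mathcal L(q')\le C\epsilon/M.\tag{11}$$

*A local encoder.* Write $q_i$ for the probability that $q$ gives to symbol $i$. The anchor lets us eliminate the normalization $S$. On $\mathcal E$ it is alone in its window, and the windows of light symbols contain only light symbols. Thus, on $\mathcal E$,

$$\frac{q_i}{2q_0}=\check p_i,$$

where $\check p_i$ is a fixed function of $X_0$, of $X_i$, and of the light multiplicities within $w$ of $X_i$. We give this function any value where the anchor's weight vanishes.

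We claim that every light symbol satisfies

$$\Pr\big(|\check p_i-p_i|\ge\sqrt M/(2n)\big)\ge\gamma.\tag{12}$$

Condition on $X_0$ and on all probabilities and multiplicities of the other clusters. These are independent of $p_i$. They determine the total probability $p'\ge1/4$ and the total count $t'$ of the filler together with the cluster of $i$. With probability $1-o(1)$, $\tau=t'/p'$ lies in $[n/4,2n]$.

The total count of the cluster is then binomial with $t'$ trials and success probability $Lp_i/p'\le1/d$, and it is split uniformly among the $L$ symbols. A binomial law is within its success probability, in total variation, of the Poisson law of the same mean [14]. So, up to an error $1/d=o(1)$, the cluster's multiplicities are i.i.d. Poisson with mean $\tau p_i$. This mean is uniform on $[m,2m]$, where $m=\tau M/n\ge M/4$. Moreover,

$$Lw^3\le\frac{M^{3/2}}{8\epsilon A^3}\le\frac{m^{3/2}}{\epsilon A^3}.$$

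For large $A$, Lemma 7 below shows that $|\tau\check p_i-\tau p_i|\ge\sqrt m$ with probability at least $\gamma$. Since $\sqrt m/\tau\ge\sqrt M/(2n)$, this proves (12).

Let $B\le n/M$ be the number of light symbols for which the event in (12) occurs. On $\mathcal E$ there are two cases. If $|2q_0-1|\ge1/(16\sqrt M)$, then $(\sqrt{q_0}-\sqrt{1/2})^2\ge\gamma/M\ge\gamma B/n$. Otherwise each of the $B$ symbols satisfies

$$|q_i-p_i|\ge2q_0|\check p_i-p_i|-|2q_0-1|\,p_i\ge\frac{\sqrt M}{8n},$$

and hence $(\sqrt{q_i}-\sqrt{p_i})^2\ge\gamma/n$. Divergence dominates squared Hellinger distance, so (12) yields

$$\mathcal L(q)\ge\frac\gamma n\,E\,1_{\mathcal E}B\ge\frac\gamma M .$$

For small enough $\epsilon$, the theorem follows from (10) and (11). □

*Lemma 7:* There is a constant $\gamma_0>0$ such that the following holds for large $m$ and positive integers $L,w$ with $Lw^3\le\gamma_0m^{3/2}$. Let $\lambda$ be uniform on $[m,2m]$, and given $\lambda$, let $X_1,\ldots,X_L$ be i.i.d. with law $\pi_\lambda$. An observer sees $X_1$. For $j\ge2$, the observer sees $X_j$ if $|X_j-X_1|\le w$, and a blank otherwise. Then any estimate of $\lambda$ errs by at least $\sqrt m$ with probability at least $\gamma_0$.

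*Proof:* Fix an integer $x\in[5m/4,7m/4]$ and a real $y\in[\sqrt m,2\sqrt m]$. We compare $\lambda=x+y$ with $\lambda=x-y$, given $X_1=x$. For $|j|\le w$,

$$\log\frac{\pi_{x+y}(x+j)}{\pi_{x-y}(x+j)}=-2y+(x+j)\log\frac{x+y}{x-y}=O\left(\frac w{\sqrt m}\right).$$

Each of these probabilities is $O(1/\sqrt m)$. For small $\gamma_0$, a blank has probability at least $1/2$ under both hypotheses, and its two probabilities differ by $O(w^2/m)$.

The squared Hellinger distance for one further observation is therefore $O(w^3/m^{3/2})$, and for all of them it is $O(\gamma_0)$. For small $\gamma_0$ the total variation distance is at most $1/2$, so the two conditional error probabilities sum to at least $1/2$.

By Stirling's formula, $\pi_{x\pm y}(x)\ge\gamma/\sqrt m$. The overall error probability is thus at least

$$\sum_x\int_{\sqrt m}^{2\sqrt m}\frac1m\cdot\frac\gamma{2\sqrt m}\,dy,$$

which is bounded below by a positive constant. □

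*Corollary 8:* Uniformly over $w\ge1$, $\ \overline R_w(n)=\Theta(n^{2/3}/w+n^{1/3})$.

*Proof:* The upper bound is Theorem 4. For $w\le n^{1/3}/A$, sum Theorem 6 over $t$. For larger $w$, use the result of [4] that every encoder has average redundancy $\Omega(n^{1/3})$ for some source. □

The quantity $D_t(q)$ is the excess loss over the best label-invariant predictor that knows the source, which is the benchmark of [10], [11]. Theorem 6 uses one random source for all $t\in[n/2,n]$, so it also holds for a Poisson sample size with mean $3n/4$. This gives the regret bound stated in Section II, for alphabets of at least $n^{2/3}$ symbols.

## VI. Worst Case Redundancy

The preceding analysis averages over the noise in the prevalences, which is not possible for an adversarial pattern. We now smooth the profile in a way that preserves the telescoping of the Good–Turing normalization. The resulting encoder generalizes $q_{2/3}$, and its analysis follows the product decomposition in [3]. The potential function is the maximum of a smoothed likelihood of the kind studied by Eggermont and LaRiccia [15].

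Fix $n$ and a large absolute constant $c_0$. In this section,

$$\omega=\lceil w/2\rceil,\quad\delta=\left(\frac{\log n}n\right)^{1/4},\quad c=c_0+\frac{n^{1/3}}{\omega^2},\quad H_\mu=\min\big(\omega,\max(1,\delta\mu)\big).$$

For real $H\ge1$, let $\kappa_H$ be the distribution on the integers proportional to $(1-j^2/H^2)_+^4$. For $\mu\ge1$ put $k_\mu(u)=\kappa_{H_\mu}(u-\mu)$. This distribution is symmetric about $\mu$. On its support, $|u-\mu|\le\min(\omega-1,\delta\mu)$, so $u\ge1$ and $H_u$ is within a factor $2$ of $H_\mu$.

For a profile $\varphi$ of length $t$ and for $u\ge1$, define

$$f_u=\sum_\mu\varphi_\mu k_\mu(u),\qquad g_u=c+f_u,\qquad r_u=\frac{g_{u+1}}{g_u}.$$

By symmetry, $\sum_uuf_u=t$. A prime denotes the value after a symbol of multiplicity $\mu$ is appended. Thus, for $\mu\ge1$, $g'=g+d$ where $d=k_{\mu+1}-k_\mu$. The encoder's weights are

$$W_0=c+\varphi_1+1,\qquad W_\mu=\sum_uk_\mu(u)\,(u+1)\,r'_u .$$

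They involve only prevalences within $2\omega-1\le w$ of $\mu$, so the encoder is $w$-local. Each step changes $O(w)$ weights and takes $O(w^2)$ arithmetic operations.

*Theorem 9:* For all $w\ge1$, $\ \hat R_w(n)\le C\big(n^{2/3}/w+\sqrt{n\log n}\big)$.

*Proof:* Let $\vartheta(x)=x\log x-x$ and

$$\Phi(\varphi)=\sum_{u\ge1}\big(\vartheta(g_u)-\vartheta(c)\big).$$

Lemma 10 shows that whenever a symbol of multiplicity $\mu\ge0$ is appended,

$$\log W_\mu\ge\log(\mu+1)+\Phi(\varphi')-\Phi(\varphi)-C\delta^2.\tag{13}$$

Lemma 11 shows that after $t$ symbols,

$$S\le t+1+E_t,\qquad E_t=c+4\sqrt{ct}+\frac{Ct}{c\omega^3}+\frac C{\delta^2}.\tag{14}$$

Summing along a length-$n$ pattern $\psi$ with profile $\varphi$,

$$\log q(\psi)\ge\log\frac{\prod_\mu(\mu!)^{\varphi_\mu}}{n!}+\Phi(\varphi)-Cn\delta^2-\sum_{t<n}\frac{E_t}{t+1}.$$

Lemma 12 shows that every source satisfies

$$\log p(\psi)\le\log\frac{\prod_\mu(\mu!)^{\varphi_\mu}}{n!}+\Phi(\varphi)+n\delta^2+C\sqrt n.\tag{15}$$

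The redundancy is therefore at most

$$C\left(\sqrt{cn}+\frac n{c\omega^3}+n\delta^2+(c+\delta^{-2})\log n\right).$$

Substituting $c$ and $\delta$ proves the theorem. □

Two of the remaining lemmas use the inequality

$$\sum_{u\ge1}\log(1+x_u)\le2\Big(\sum_{u\ge1}ux_u\Big)^{1/2},\qquad x_u\ge0.\tag{16}$$

To see it, note that $\log(1+x)\le\beta ux+\max(0,-\log(\beta u))$ for every $\beta>0$. The last terms sum to at most $1/\beta$, and optimizing over $\beta$ gives (16).

*Lemma 10:* Inequality (13) holds.

*Proof:* Since $\vartheta$ is convex with derivative $\log$,

$$\Phi(\varphi')-\Phi(\varphi)\le\sum_u(g'_u-g_u)\log g'_u.$$

For $\mu=0$, the right side is $\log g'_1=\log W_0$. For $\mu\ge1$, summation by parts turns it into $\sum_ua_u\log r'_u$, where $a_u=\sum_{v>u}d(v)$. Put $b_u=k_\mu(u)(u+1)/(\mu+1)$. Both $a$ and $b$ sum to $1$, and $\bar r\stackrel{\rm def}=\sum b_ur'_u=W_\mu/(\mu+1)$. We show that $a$ is close to $b$.

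Write $H=H_\mu$, $j=u-\mu$, and $\sigma=(1-|j|/H)_+$. With $K_H(j)=\sum_{l\ge j}\kappa_H(l)$,

$$a_u=\kappa_H(j)+K_{H_{\mu+1}}(j)-K_H(j).$$

The normalizing sum of $\kappa_H$ is of order $H$, and its derivative in $H$ is bounded. Termwise differentiation therefore gives $|\partial_HK_H(j)|\le C\sigma^3/H$ for $j\ge1$. The same holds for $j\le0$, since $K_H(j)=1-K_H(1-j)$. As $0\le H_{\mu+1}-H\le\delta$ and $|b_u-\kappa_H(j)|\le\delta\kappa_H(j)$, we obtain

$$|a_u-b_u|\le\frac{C\delta(\sigma+\delta)^3}H,\qquad\frac{\gamma\sigma^4}H\le b_u\le\frac{C\sigma^4}H .$$

Both $a_u$ and $b_u$ vanish for all but $O(H)$ values of $u$.

Call $u$ *inner* if $\sigma\ge C_1\delta$, where $C_1$ is a large constant. Inner points have $a_u\ge0$, and $(a_u-b_u)^2/b_u$ sums to at most $C\delta^2$ over them. Over the other points, $|a_u|+b_u$ sums to at most $C\delta^4$.

For $a\ge0$ and $b,x>0$, two applications of $\log y\le y-1$ give

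$$a\log x\le bx-b+\frac{(a-b)^2}b .$$

Apply this at the inner points with $x=r'_u/\bar r$. At the other points, use $|\log(r'_u/\bar r)|\le2\log(n+1)$. Then

$$\sum_ua_u\log\frac{r'_u}{\bar r}\le C\delta^2+C\delta^4\log n\le C\delta^2.\qquad\square$$

*Lemma 11:* Inequality (14) holds.

*Proof:* Differentiating the formula for $\kappa_H(j)$ in $j$ and $H$ shows that $|d(u)|\le C/H_\mu^2$ and $|d(u+1)-d(u)|\le C/H_\mu^3$. Moreover $g'_u\ge g_u/2$, and

$$r'_u-r_u=\frac{d(u+1)-d(u)-(r_u-1)d(u)}{g'_u}.$$

Hence, for an absolute constant $C_2$ and $x_u=C_2f_u/(g_uH_u^2)$,

$$S\le c+1+f_1+\sum_{u\ge1}(u+1)\left(f_ur_u+x_u|r_u-1|+\frac{x_u}{H_u}\right).$$

Let $\eta(r)=r-1-\log r$. Then

$$f_ur_u=f_{u+1}-c\log r_u-c\,\eta(r_u).$$

For $|y|\le1/2$, the maximum over $r$ of $y(r-1)-\eta(r)$ is $-y-\log(1-y)\le y^2$. Taking $c_0\ge\max(2,2C_2)$, we deduce that

$$x_u|r_u-1|-c\,\eta(r_u)\le\frac{x_u^2}c\le\frac{x_u}{H_u}.$$

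Since $\sum uf_u=t$, it follows that

$$S\le t+1+c-c\sum_u(u+1)\log r_u+C\sum_u\frac{uf_u}{g_uH_u^3}.$$

By summation by parts and (16),

$$-c\sum_u(u+1)\log r_u\le2c\sum_u\log\left(1+\frac{f_u}c\right)\le4\sqrt{ct}.$$

In the remaining sum, the terms with $H_u=\omega$ total at most $t/(c\omega^3)$. The others total at most $\sum_uu/\max(1,\delta u)^3\le C/\delta^2$. □

*Lemma 12:* Inequality (15) holds.

*Proof:* Use Poisson sampling with mean $n$, and let $P(\varphi)$ be the probability of the profile. For numbers $x_\mu\ge0$ with $x_0=1$,

$$P(\varphi)\prod_{\mu\ge1}x_\mu^{\varphi_\mu}\le\prod_iEx_{X_i}\le\exp\sum_{\mu\ge1}F(\mu)(x_\mu-1).$$

Take $x_\mu=\varphi_\mu/F(\mu)$. Since $\log k!\le\vartheta(k)+2\log(1+k)$, inequality (16) gives

$$\log\Big(P(\varphi)\prod_\mu\varphi_\mu!\Big)\le\sum_{\mu\ge1}\big(\varphi_\mu\log F(\mu)-F(\mu)\big)+4\sqrt n.\tag{17}$$

The sequence $u!F(u)=\sum_ie^{-\lambda_i}\lambda_i^u$ is log-convex. So, for $|j|\le\delta\mu$,

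$$\log F(\mu)-\frac{\log F(\mu+j)+\log F(\mu-j)}2\le\frac12\log\frac{(\mu+j)!(\mu-j)!}{\mu!^2}\le\frac{j^2}\mu\le\delta^2\mu .$$

Averaging over the symmetric distribution $k_\mu$, we find that the sum in (17) is at most

$$n\delta^2+\sum_u\big(f_u\log F(u)-F(u)\big)\le n\delta^2+\sum_u\vartheta(f_u)\le n\delta^2+\Phi(\varphi).$$

The last step holds because $\vartheta$ is convex and $\vartheta(0)=0$. Finally, $P(\varphi)=\pi_n(n)N(\varphi)p(\psi)$ and $\pi_n(n)\ge1/(e\sqrt n)$, so (15) follows from (1). □

## References

[1] I. J. Good, "The population frequencies of species and the estimation of population parameters," *Biometrika*, vol. 40, pp. 237–264, 1953.

[2] J. Kieffer, "A unified approach to weak universal source coding," *IEEE Trans. Inform. Theory*, vol. IT-24, pp. 674–682, 1978.

[3] A. Orlitsky, N. P. Santhanam, and J. Zhang, "Universal compression of memoryless sources over unknown alphabets," *IEEE Trans. Inform. Theory*, vol. 50, pp. 1469–1481, 2004.

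[4] J. Acharya, H. Das, and A. Orlitsky, "Tight bounds on profile redundancy and distinguishability," in *Advances in Neural Information Processing Systems*, 2012.

[5] J. Acharya, H. Das, A. Jafarpour, A. Orlitsky, and A. T. Suresh, "Tight bounds for universal compression of large alphabets," in *Proc. IEEE Int. Symp. Information Theory*, 2013.

[6] J. Tang, "Minimax regret on patterns using Kullback–Leibler divergence covering," in *Proc. Conf. Learning Theory*, 2022.

[7] A. Orlitsky, N. P. Santhanam, and J. Zhang, "Always Good Turing: Asymptotically optimal probability estimation," *Science*, vol. 302, pp. 427–431, 2003.

[8] W. Gale and G. Sampson, "Good–Turing frequency estimation without tears," *J. Quantitative Linguistics*, vol. 2, pp. 217–237, 1995.

[9] J. Acharya, A. Jafarpour, A. Orlitsky, and A. T. Suresh, "Optimal probability estimation with applications to prediction and classification," in *Proc. Conf. Learning Theory*, 2013.

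[10] A. Orlitsky and A. T. Suresh, "Competitive distribution estimation: Why is Good–Turing good," in *Advances in Neural Information Processing Systems*, 2015.

[11] Y. Han, J. Niles-Weed, Y. Shen, and Y. Wu, "Besting Good–Turing: Optimality of non-parametric maximum likelihood for distribution estimation," arXiv:2509.07355, 2025.

[12] H. Robbins, "An empirical Bayes approach to statistics," in *Proc. 3rd Berkeley Symp. Mathematical Statistics and Probability*, vol. 1, 1956, pp. 157–163.

[13] Y. Han and J. Niles-Weed, "Approximate independence of permutation mixtures," arXiv preprint, 2024.

[14] A. D. Barbour and P. Hall, "On the rate of Poisson convergence," *Math. Proc. Cambridge Philos. Soc.*, vol. 95, pp. 473–480, 1984.

[15] P. P. B. Eggermont and V. N. LaRiccia, "Maximum smoothed likelihood density estimation for inverse problems," *Ann. Statist.*, vol. 23, pp. 199–220, 1995.
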